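# Linear Probing of Multi-Class Convex Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evasion attacks search along lines, but how many decision regions can one random line meet? We consider all classifiers on the $D$-dimensional cube whose $K$ decision regions are convex. The regions need not come from linear scores, and they need not cover the cube. We prove that the largest expected number of regions met is $1+(\sqrt2+o(1))(K-1)/D$ as $K\to\infty$, uniformly in $D\ge2$, and that it never exceeds $1+(2+\sqrt2)(K-1)/D$. This gives an asymptotically sharp version, in every dimension, of the perimeter bound of Glazyrin and Morić for the square.

## 1 Introduction

An adversary who can query a classifier may look for a cheap change that gives a malicious instance a harmless label. This problem was studied for binary linear classifiers in [9] and for convex-inducing classifiers in [11]. Both works use searches along lines. Xiao, Stibor and Eckert [18] treated multi-class linear classifiers. They measured vulnerability by the expectation of the number $Z$ of decision regions met by a random line. For $K$ classes and $D$ features, their Theorem 3 states that $\mathbb E Z<1+\sqrt2(K-1)/(2D)$.

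That statement needs two corrections. First, a wall between two regions belongs to the surface of both, so the classifier that compares $x_1$ with $x_2$ already has $\mathbb E Z=1+\sqrt2/D$. Second, the proof appeals to Ball's theorem [2], which bounds a single hyperplane section. There may be $\binom K2$ walls, so this yields only $\mathbb E Z\le1+\sqrt2\binom K2/D$.

Geometrically, the problem is to bound the total surface area of $K$ disjoint convex sets in a cube. Glazyrin and Morić [6] solved it for the square. Pinchasi [12] proved their conjecture for all planar convex containers, and a shorter proof appears in [1]. In high dimension, the perimeter of a single convex set has been studied for Gaussian measures [10] and for log-concave measures [4]. For arbitrary convex regions in the cube, we know of no earlier bound in general dimension beyond $Z\le K$ and the quadratic estimate above.

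We determine the vulnerability asymptotically, assuming only that the regions are convex. Our results are the following.

1. We show that a convex polytope of volume $V$ in the unit cube has surface area at most $2DV+2(2+\sqrt2)(1-V)$ (Theorem 1).
2. We lower the second term to the optimal $2\sqrt2+o(1)$ when $V\to0$ and the polytope is cut from the cube by $O(1/V)$ half-spaces. The error is uniform in $D$ (Theorem 2).
3. We deduce that $\mathbb E Z\le1+(\sqrt2+\epsilon_K)(K-1)/D$ for any $K$ convex regions, where $\epsilon_K\le2$ and $\epsilon_K\to0$. The constant $\sqrt2$ cannot be lowered for any $D,K\ge2$ (Theorem 3).

Uniformity in $D$ is the main difficulty. It is needed in the setting of [18], where linear independence of the weights forces $K\le D$.

## 2 Problem Setup

We scale the feature space to $\mathcal X=[-1,1]^D$, with $D\ge2$. Let $\mu$ be the uniform probability measure on $\mathcal X$. Let $\sigma=2^{1-D}\mathcal H^{D-1}$, so that every facet of $\mathcal X$ has area $1$. We write $A(C)$ for the $\sigma$-surface area of a compact convex set, counting both sides of a flat set.

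The standard basis is $e_1,\dots,e_D$, and $|\cdot|$ is the Euclidean norm. The orthogonal projection of $v$ onto a subspace $W$ is $v_W$. For a set $H$ of coordinates, $v_H$ is the projection onto $\mathbb R^H$.

### 2.1 Multi-Class Convex Classifier

A *convex classifier* is a map $f:\mathcal X\to\{0,1,\dots,K\}$ such that $\mathcal X_k=f^{-1}(k)$ is convex for $k=1,\dots,K$. The label $0$ means abstention, and its region is unrestricted. Examples are multi-class linear classifiers, oblique decision trees with one label per leaf, and one-versus-one linear classifiers that abstain unless some class wins all its comparisons.

**Definition 1 (after [18]).** *Let $G$ be drawn from the motion-invariant measure on lines, conditioned to meet $\mathcal X$. Let $Z$ count the regions $\mathcal X_1,\dots,\mathcal X_K$ that $G$ meets. We write $\mathcal V(D,K)$ for the supremum of $\mathbb E Z$ over convex classifiers.*

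### 2.2 Cells and Their Excess

A *cell* is a set with nonempty interior of the form
$$C=\mathcal X\cap\bigcap_{i=1}^M\{\ell_i\le0\},\qquad \ell_i(x)=n^i\cdot x-t_i,\quad |n^i|=1,$$
where no half-space is redundant. Let $F_i=C\cap\{\ell_i=0\}$ and $\Gamma=\bigcup_iF_i$. Let $n$ be the outer unit normal of $C$, and let $m$ be its centroid. Put
$$V=\mu(C),\quad P=\sigma(\Gamma),\quad T=\int_\Gamma x\cdot n\,d\sigma,\quad B_d^\pm=\sigma(C\cap\{x_d=\pm1\}).$$
The divergence theorem gives
$$\int_\Gamma n_d\,d\sigma=B_d^--B_d^+,\qquad I_d:=\int_\Gamma x_dn_d\,d\sigma=2V-B_d^+-B_d^-.\tag{1}$$
Hence the *excess* of $C$ satisfies
$$\Delta(C):=A(C)-2DV=P-T=\int_\Gamma(1-x\cdot n)\,d\sigma.\tag{2}$$

### 2.3 Known Results

Let $\Psi(z)=\sqrt2\int_0^ze^{-\pi s^2/2}ds$. If $z\sim N(0,1/\pi)$, then $\Psi(z)$ is uniform on $[-1,1]$ and $\mathbb E\Psi'(z)=1$. We use the following facts.

- **(a)** The line $G$ meets a compact convex set $C\subseteq\mathcal X$ with probability $A(C)/(2D)$ [15].
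- **(b)** For $q\ge2$, $\int_{\mathbb R}|\sin s/s|^q\,ds\le\pi\sqrt{2/q}$ [2].
- **(c)** If independent variables $Y_d$ have densities at most $b$, and $|a|=1$, then $\sum a_dY_d$ has density at most $\sqrt2\,b$. This combines theorems of Rogozin and Ball; see [14].
- **(d)** If $q\ge2$ and $g:\mathcal X\to\mathbb R^k$ is smooth with mean zero, then $\|g\|_{L^q(\mu)}\le c_q\big\|\|\nabla g\|_{\rm HS}\big\|_{L^q(\mu)}$, where $c_q$ depends only on $q$. This is Pisier's Gaussian inequality [13], transferred by $\Psi$.
- **(e)** A compact convex set in $\mathbb R^r$ that contains no ball of radius $a$ lies in a slab of width $(r+1)a$ [17].

We also use that marginals of log-concave densities are log-concave, and that $1\le\mathbb Ee^{aY}\le e^{a^2/2}$ for a centered variable with $|Y|\le1$.

## 3 Theory of Linear Probing

The terms $2DV$ in (2) add up to at most $2D$ over cells with disjoint interiors, so our task is to bound the excess. We first bound it by an absolute constant. We then find the optimal constant for small cells. The bound on $\mathbb E Z$ follows because most of the $K$ regions are small.

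### 3.1 Excess of an Arbitrary Cell

The first lemma is proved by Haagerup's characteristic function method [7]. That method is also applied to biased Bernoulli sums in [19].

**Lemma 1.** *Let $p=1-1/\sqrt2$, and let $S$ contain each index independently with probability $p$. For all $v^1,\dots,v^D\in\mathbb R^3$,*
$$\mathbb E\Big|\sum_{d\in S}v^d\Big|\ge p\Big(\sum_d|v^d|^2\Big)^{1/2}.$$

*Proof.* We first treat nonzero real coefficients $a_d$, by induction on their number. Assume that $\sum a_d^2=1$ and that $|a_1|$ is largest. Put $Y=\sum_{d\in S}a_d$.

Suppose $a_1^2\ge1/2$. Let $b=(1-a_1^2)^{1/2}\le|a_1|$, and let $Y'$ be the sum without index $1$. Then
$$\mathbb E|Y|\ge p|a_1|+(1-2p)\mathbb E|Y'|\ge p\big(|a_1|+(\sqrt2-1)b\big)\ge p.$$

Otherwise $s_d=1/(2a_d^2)\ge1$ for all $d$. Put $\kappa=4p(1-p)=2\sqrt2\,p<1$. By the weighted AM–GM inequality,
$$|\mathbb Ee^{iuY}|=\prod_d\big(1-\kappa\sin^2\tfrac{a_du}2\big)^{1/2}\le\sum_da_d^2\big(1-\kappa\sin^2\tfrac{a_du}2\big)^{s_d}.$$
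We insert this in $\mathbb E|Y|=\frac2\pi\int_0^\infty(1-\mathbb E\cos uY)u^{-2}du$ and use $\sum_{k\in\mathbb Z}(t+k\pi)^{-2}=\sin^{-2}t$. This gives
$$\mathbb E|Y|\ge\sum_da_d^2\,\frac{|a_d|}\pi\int_0^{\pi/2}\frac{1-(1-\kappa\sin^2t)^{s_d}}{\sin^2t}\,dt.$$
For $s\ge1$ and $0\le y<1$ we have $1-(1-y)^s\ge sy/(1+(s-1)y)$. The $d$th integral is therefore at least
$$\int_0^{\pi/2}\frac{s_d\kappa\,dt}{1+(s_d-1)\sin^2t}=\frac\pi2\kappa\sqrt{s_d}.$$
Hence $\mathbb E|Y|\ge\kappa/(2\sqrt2)=p$.

For vectors, apply the real case to $a_d=g\cdot v^d$, with $g$ a standard Gaussian vector. Average over $g$, using $\mathbb E(\sum a_d^2)^{1/2}\ge(\sum(\mathbb E|a_d|)^2)^{1/2}$. □

We next write the uniform measure as a mixture of measures on spheres. This use of Archimedes' theorem is familiar from Khintchine inequalities [8]. On each sphere we adapt Nazarov's argument with disjoint normal rays [10].

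**Theorem 1.** *Every cell satisfies $\Delta(C)\le2(2+\sqrt2)(1-V)$.*

*Proof.* For $\epsilon>0$ let
$$U_i=\{-\epsilon<\ell_i<0,\ \ell_j<-\epsilon\text{ for all }j\ne i\},\qquad C_\epsilon=\{\ell_j\le-\epsilon\text{ for all }j\}.$$
Take $\omega,\xi^1,\dots,\xi^D$ independent and uniform on $\mathbb S^2$, and set $x_d=\xi^d\cdot\omega$. Then $x$ has law $\mu$ and is independent of $\omega$. Take an independent set $S$ as in Lemma 1, and put $N_i=\sum_{d\in S}n^i_d\,\xi^d$.

Condition on $S$, on $\xi^d$ for $d\in S$, and on $x_d$ for $d\notin S$. Then $\omega$ is still uniform, and $\ell_i$ equals $N_i\cdot\omega$ plus a constant. Fix $s\in(0,\epsilon)$, and consider the indices $i$ for which $\{\ell_i=-s\}$ is a circle of positive radius on $\mathbb S^2$. Let $a_i$ be the fraction of this circle on which $x\in U_i$. Let $q_i$ be the probability of the cap $\{\ell_i>-s\}$.

Join each point $\omega$ counted by $a_i$ to the pole $N_i/|N_i|$ by an open meridian arc. These arcs sweep out a set of probability $a_iq_i$, on which $x\notin C_\epsilon$. A point $u$ on the arc from $\omega$ is a positive combination of $\omega$ and $N_i$. Thus $\omega$ is the unique maximizer of $u\cdot\omega'$ over
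$$\{\omega'\in\mathbb S^2:\ell_j\le-s\text{ for all }j\}.$$
So $u$ determines $\omega$, and hence $i$. The swept sets are disjoint, and conditionally
$$\sum_ia_iq_i\le\Pr(x\notin C_\epsilon).$$

On the $i$th circle, $|N_i|-N_i\cdot\omega=2|N_i|q_i$. If $N_i\ne0$, then $\ell_i$ has density $1/(2|N_i|)$ on its range. Integrating over $s$ and removing the conditioning, we obtain
$$\sum_i\mathbb E\big[\mathbf 1_{U_i}(x)(|N_i|-N_i\cdot\omega)\big]\le\epsilon\,(1-\mu(C_\epsilon)).$$
Now average over $S$ first. Lemma 1 gives $\mathbb E_S|N_i|\ge p$, while $\mathbb E_S\,N_i\cdot\omega=p\,n^i\cdot x$. Therefore
$$p\sum_i\int_{U_i}(1-n^i\cdot x)\,d\mu\le\epsilon\,(1-\mu(C_\epsilon)).$$
As $\epsilon\to0$ we have $\mu(U_i)/\epsilon\to\sigma(F_i)/2$. By (2), $p\Delta(C)/2\le1-V$, and $1/p=2+\sqrt2$. □

**Corollary 1.** *Every cell satisfies $T\le2MV$ and $P\le7+2MV$.*

*Proof.* Let $C^*=\bigcap_i\{\ell_i\le0\}\subseteq\mathbb R^D$. The span of the $n^i$ has dimension at most $M$. The marginal density of $\mu$ on this span is even and log-concave, so it is nonincreasing along rays from the origin. Hence $\mu(sC^*)\le s^MV$ for $s\ge1$. Differentiating at $s=1$ gives $T/2\le MV$. Now use (2) and Theorem 1. □

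### 3.2 Excess of a Small Cell

We show that a cell is thick outside a subspace of moderate dimension, so that only this subspace contributes to the excess. Subspaces of a similar kind are extracted from low-degree moments in [3].

Let $L(s)=\coth s-1/s=\sum_{k\ge1}2s/(s^2+k^2\pi^2)$, applied to vectors coordinatewise. If $w_\xi(x)=e^{\xi\cdot x}/\int e^{\xi\cdot x}d\mu$, then $\int xw_\xi\,d\mu=L(\xi)$. The function $L$ is odd and $1$-Lipschitz. The series shows that $L(s)/s$ decreases for $s>0$, and clearly $L(s)\ge1-1/s$ there. For $u\in\mathbb R^D$, $\eta>0$ and $s\in\mathbb R$, these facts and the series give
$$u\cdot L(u/\eta)\ge|u|L(|u|/\eta)\ge|u|-\eta,\qquad |L(s)-s/3|\le s^2.\tag{3}$$
Write $\mathbb E_C$ for the average over $C$. Jensen's inequality gives $e^{|m|^2}\le\mathbb E_Ce^{m\cdot x}\le e^{|m|^2/2}/V$, so
$$|m|^2\le2\log(1/V).\tag{4}$$

**Lemma 2.** *For $\eta,\alpha\in(0,1)$ there is $V_0>0$, independent of $D$, with the following property. Every cell with $V\le V_0$ admits a subspace $W\ni m$ of dimension at most $V^{-\alpha}$ such that*
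$$\operatorname{dist}(m+L(\xi),C)\le\eta\qquad\text{whenever }\xi\perp W,\ |\xi|\le1/\eta.$$

*Proof.* Call $\xi$ exceptional if $|\xi|\le1/\eta$ and the distance exceeds $\eta$. The zero vector is not exceptional. Choose a maximal family $\xi^1,\dots,\xi^k$ of exceptional vectors orthogonal to each other and to $m$. Let $W$ be spanned by these vectors and $m$. It remains to bound $k$.

Separation gives unit vectors $\theta^i$ such that $h_i(x):=\theta^i\cdot(x-m-L(\xi^i))\ge\eta$ on $C$. Put $w_i=w_{\xi^i}$ and
$$g(x)=\sum_{i=1}^k\big(h_i(x)w_i(x)-\theta^i\cdot(x-m)\big).$$
Then $\int g\,d\mu=0$. Since $\xi^i\perp m$, Jensen's inequality gives $\mathbb E_Cw_i\ge e^{-1/(2\eta^2)}$. Hence $\mathbb E_Cg\ge k\eta e^{-1/(2\eta^2)}$.

Fix $q>2/\alpha$, and let $c$ denote constants depending only on $q$ and $\eta$. In $L^q(\mu)$ we have $\|w_i\|_q\le c$ and $\|h_iw_i\|_q\le c(1+|m|)$. Moreover,
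$$\nabla g=\sum_i(w_i-1)\theta^i+\sum_ih_iw_i\,\xi^i.$$
By orthogonality, the second sum has squared length $\sum h_i^2w_i^2|\xi^i|^2$. The triangle inequality in $L^{q/2}$ bounds its $L^q$ norm by $c(1+|m|)\sqrt k$. The first sum has mean zero, and its derivative has squared Hilbert–Schmidt norm $\sum w_i^2|\xi^i|^2$. By (d), its $L^q$ norm is at most $c\sqrt k$. A second use of (d) gives
$$k\eta e^{-1/(2\eta^2)}\le\mathbb E_Cg\le V^{-1/q}\|g\|_q\le cV^{-1/q}(1+|m|)\sqrt k.$$
By (4), $k+1\le V^{-\alpha}$ once $V$ is small. □

The next lemma bounds the area seen along a suitable subspace, and it is the source of the constant $\sqrt2$. We cut the cube into curved fibres on which the cell is nearly convex.

**Lemma 3.** *Let $C$ be a cell and $H$ a set of coordinates. Let $E=\mathbb R^H\oplus E'$ with $E'\perp\mathbb R^H$. Let $R$ exceed a suitable absolute constant, and put $\delta=R^{-50}$. Suppose that*
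$$|H|\le R^3,\quad\dim E'\le R,\quad V\le\delta,\quad P\le R,\quad M\le e^{R/4},$$
*and that $\|y\|_\infty\le\delta|y|$ for all $y\in E'$. Then, with an absolute implied constant,*
$$\Pi:=\int_\Gamma|n_E|\,d\sigma+\sum_{d\in H}(B_d^++B_d^-)\le2\sqrt2+O(1/R).$$

*Proof.* Add the constraints $\pm x_d\le1$, $d\in H$, to the list of the $\ell_i$. The list now has at most $e^{R/3}$ members. Let $\Sigma$ be the union of $\Gamma$ and the corresponding faces of $C$. Then $\Pi=\int_\Sigma|n_E|\,d\sigma$ and $\sigma(\Sigma)\le3R^3$. Put $r=\dim E\le2R^3$. We may assume $r\ge1$.

*Step 1: fibres.* Write $x_d=z_d$ for $d\in H$ and $x_d=\Psi(z_d)$ otherwise. Decompose $z=y+z'$ with $y\in E$ and $z'\perp E$, and put $y'=y_{E'}$. Under $\mu$, the vectors $y$ and $z'$ are independent. The density $\rho$ of $y$ is the product of the uniform density on $[-1,1]^H$ and the $N(0,I/\pi)$ density on $E'$. A *fibre* is obtained by fixing $z'$.

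Let $\chi=\Psi'-1$. Then $\mathbb E\chi(z_d)=0$ for $d\notin H$, and $|\chi|\le1$, $|\chi'|\le2$. The gradient of $\ell_i$ along a fibre is $n^i_E+\tau_i$, where
$$\tau_i(z)=\Big(\sum_{d\notin H}n^i_d\,\chi(z_d)e_d\Big)_{E'}.$$
On $\Sigma$, denote the gradient of the active constraint by $\nu$.

By Sard's theorem, almost every fibre is transverse to all faces of $C$ that it meets. Give the part of $\Sigma$ in such a fibre the measure $\sigma'=2\rho\,|\nu|^{-1}\mathcal H^{r-1}$. By the coarea formula [5], the average of $\sigma'$ over $z'$ is the restriction of $\sigma$ to $\Sigma\cap\{\nu\ne0\}$. For a unit vector $v\in E$ and a Borel subset $Y$ of $\Sigma$ in the fibre, the area formula gives
$$\int_Y|\nu\cdot v|\,d\sigma'=2\int_{E\cap v^\perp}\ \sum_{y\in Y\cap(w+\mathbb Rv)}\rho(y)\,dw.\tag{5}$$

*Step 2: the constraints are nearly affine.* Call a point *good* if $|\tau_i|\le\delta R^{3/2}$ for all $i$. For a unit vector $v\in E'$ we have $v\cdot\tau_i/\delta=\sum a_d\chi(z_d)$ with $|a|\le1$. Thus $e^{v\cdot\tau_i/\delta}\mu$ has mass at most $e^{1/2}$. After normalization, its coordinates $x_d$ are independent, with densities at most $e/2$.

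By (c), the $\sigma$-integral of $e^{v\cdot\tau_i/\delta}$ over any $F_j$ is $O(1)$. Here we use that section integrals are continuous at hyperplanes meeting the interior of $\mathcal X$. On the added faces, the same bound follows from independence.

Apply Markov's inequality at level $e^R$. Sum over all $i$, all facets of $\Sigma$, and all $\pm v$ from an orthonormal basis of $E'$. The points of $\Sigma$ that are not good have area $O(Re^{-R/3})$, and we discard them.

Put $\epsilon=R^{-47}$. Along a fibre, each $\tau_i$ is $2\delta$-Lipschitz. Hence
$$|\tau_i|\le\epsilon\text{ for all $i$, within distance $R^2$ of a good point in its fibre.}\tag{6}$$
In particular, good points with $\nu=0$ contribute at most $\epsilon\sigma(\Sigma)$ to $\Pi$, and we discard them too.

For a unit vector $v\in E$, call a point of $\Sigma$ *$v$-steep* if $|n\cdot v|>\epsilon$. Wherever all $|\tau_i|\le\epsilon$,
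$$|n\cdot v|\le\epsilon+|\nu\cdot v|\,\mathbf 1_{v\text{-steep}}.\tag{7}$$
A segment parallel to $v$ on which all $|\tau_i|\le\epsilon$ contains at most two $v$-steep points. Indeed, the constraint active at such a point is strictly monotone on the segment. The point is therefore the first or the last point of $C$ on the segment.

*Step 3: a majorant of $\rho$.* Let $Y_d$ be uniform on $[-1,1]$ and let $g\sim N(0,1/\pi)$, all independent. We claim that $\sum a_dY_d+bg$ has density at most $1/\sqrt2$ whenever $|a|^2+b^2\ge1$.

By scaling, assume $|a|^2+b^2=1$. The claim is clear if some $|a_d|\ge1/\sqrt2$. Otherwise, omitting zero coefficients, Fourier inversion and Hölder's inequality bound the density, as in [2], by
$$\frac1{2\pi}\Big(\int e^{-s^2/(2\pi)}ds\Big)^{b^2}\prod_d\Big(\int\Big|\frac{\sin a_ds}{a_ds}\Big|^{1/a_d^2}ds\Big)^{a_d^2}.$$
The first integral equals $\pi\sqrt2$, and the others are at most $\pi\sqrt2$ by (b). This proves the claim.

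Define $\bar\rho\ge\rho$ by replacing each uniform factor with $\frac12\exp(-R^4(|y_d|-1)_+)$. This factor is a mixture, of total weight $1+R^{-4}$, of uniform densities on intervals $[-s,s]$ with $s\ge1$. Consequently, for every hyperplane $\mathcal L$ of $E$,
$$\int_{\mathcal L}\bar\rho\le\frac{e^{1/R}}{\sqrt2},\qquad\text{and}\qquad|\nabla\bar\rho|\le(R^6+\pi|y'|)\bar\rho\ \text{ a.e.}\tag{8}$$
Since $\dim E'\le R$, the Gaussian tail gives
$$\int_{|y'|\ge R-1}(\bar\rho+|\nabla\bar\rho|)=O(e^{-R}),\qquad\int_{|y'|=R}\rho\,d\mathcal H^{r-1}=O(e^{-R}).\tag{9}$$

*Step 4: good points with $|y'|\ge R$.* Cut each line in (5) into unit segments. By (6), each segment contains at most two good $v$-steep points. At either point, $\rho$ is at most the integral of $\bar\rho+|\nabla\bar\rho|$ over the segment. Use (5), (7) and (9), and sum over an orthonormal basis of $E$. The good points with $|y'|\ge R$ contribute at most $r\epsilon\sigma(\Sigma)+O(re^{-R})=O(1/R)$ to $\Pi$.

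*Step 5: good points with $|y'|<R$.* Fix a transverse fibre that contains such a point. The convex set $\Omega=[-1,1]^H\times\{|y'|\le R\}$ has diameter at most $R^2$, so (6) holds throughout it. Let $C'$ be the part of $C$ in $\Omega$, and let $Y$ be the part of $\Sigma$ with $|y'|<R$. Integrating the gradient of the active constraint along segments gives
$$n_E\cdot(y^1-y)\le\epsilon R^2\qquad(y\in Y,\ y^1\in C').$$
This inequality extends to $y^1\in\operatorname{conv}C'$.

Suppose first that $\operatorname{conv}C'$ contains a ball of radius $R^{-20}$ with center $y^0$. Then on $Y$,
$$R^{-20}|n_E|\le\nu\cdot(y-y^0)+2\epsilon R^2.$$
Apply the divergence theorem on $C'$ to the field $\rho(y)(y-y^0)$. Its divergence is $O(R^3)\rho$, and (9) bounds the flux through $|y'|=R$. We obtain
$$\int_Y|n_E|\,d\sigma'\le O(R^{23})\int_{C'}\rho+2R^{-25}\sigma'(Y)+O(1/R).\tag{10}$$

Otherwise, by (e), $C'$ lies in a slab $\mathcal S$ of width $3R^{-17}$, with unit normal $\theta$. By (8) and (9), $\int_{\mathcal S}|\nabla\bar\rho|=O(R^{-11})$. Consider the intersection of $\mathcal S$ with a line parallel to $v$. Twice the supremum of $\bar\rho$ there is at most the sum of its endpoint values and its total variation. If $v\perp\theta$, the endpoint values are replaced by the limits $0$.

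Each such line contains at most two $v$-steep points of $Y$. Thus (5), (7) and (8) give
$$\int_Y|n\cdot v|\,d\sigma'\le2\sqrt2\,e^{1/R}|v\cdot\theta|+O(R^{-11})+\epsilon\sigma'(Y).$$
Summing over an orthonormal basis of $E$ that contains $\theta$, we get
$$\int_Y|n_E|\,d\sigma'\le2\sqrt2+O(1/R)+r\epsilon\sigma'(Y).\tag{11}$$

Finally, average (10) and (11) over the fibres. The average of $\int_{C'}\rho$ is at most $V\le R^{-50}$, and that of $\sigma'(Y)$ is at most $3R^3$. The lemma follows. □

To combine the two lemmas, we separate the large coordinates of $W$ from the small ones, in the spirit of the critical index for threshold functions [16]. A band of intermediate coordinates is chosen to carry little surface area.

**Theorem 2.** *Fix $\lambda\ge1$. For every $\gamma>0$ there is $V_1>0$, independent of $D$, such that every cell with $V\le V_1$ and $MV\le\lambda$ satisfies $\Delta(C)\le2\sqrt2+\gamma$.*

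*Proof.* By Corollary 1, $T\le2\lambda$ and $P\le7+2\lambda$. Fix an integer $J\ge2$, and put $\eta=J^{-1/2}$ and $\alpha=100^{-J}$. Below, $V$ is small in terms of $J$ and $\lambda$ only, and $o(1)$ refers to $V\to0$.

*Step 1: the subspace.* Take $W$ from Lemma 2. For $0\le j\le J$ put
$$R_j=V^{-\alpha100^j},\qquad H_j=\{d:|(e_d)_W|>1/R_j\}.$$
These sets increase with $j$, and $|H_j|\le R_j^2\dim W\le R_j^3$. A unit vector $n$ satisfies $\sum_{j<J}|n_{H_{j+1}\setminus H_j}|\le\sqrt J$. Hence, for some $j<J$, the band $Q=H_{j+1}\setminus H_j$ satisfies
$$\int_\Gamma|n_Q|\,d\sigma\le\eta P.\tag{12}$$
Put $R=R_j$, $H=H_j$ and $\delta=R^{-50}$. Let $\Lambda$ be the complement of $H_{j+1}$, so that $|(e_d)_W|\le\delta^2$ for $d\in\Lambda$.

Consider the linear map $v\mapsto(v_W)_\Lambda$. Let $E'\subseteq\mathbb R^\Lambda$ be spanned by its left singular vectors with singular values at least $\delta$. Every $y\in E'$ has a preimage of length at most $|y|/\delta$, so $\|y\|_\infty\le\delta|y|$. Passing to the transpose gives
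$$|u_W|\le\delta|u|\qquad(u\in\mathbb R^\Lambda,\ u\perp E').\tag{13}$$
We also have $\dim E'\le R$, $V\le R^{-100}$, $M\le\lambda R^{1/\alpha}$ and $R\ge V^{-\alpha}\to\infty$. Lemma 3 therefore applies to $E=\mathbb R^H\oplus E'$, and $\Pi\le2\sqrt2+o(1)$.

*Step 2: position of a facet.* Write the normal of a facet in $\Gamma$ as $n=n_E+n_Q+u$, where $u=n_\Lambda-n_{E'}$. Apply Lemma 2 to $\xi=(u-u_W)/\eta$ and use (13). Every $x$ on the facet satisfies
$$x\cdot n\ge m\cdot n+n\cdot L(u/\eta)-\delta/\eta-\eta.$$
The vector $L(u/\eta)$ is supported on $\Lambda$. Also $u\perp n_{E'}$ and $\|n_{E'}\|_\infty\le\delta$. By (3),
$$n\cdot L(u/\eta)=u\cdot L(u/\eta)+n_{E'}\cdot\Big(L(u/\eta)-\frac u{3\eta}\Big)\ge|u|-\eta-\frac\delta{\eta^2}.$$
Since $1\le|n_E|+|n_Q|+|u|$, it follows for small $V$ that
$$1-x\cdot n\le|n_E|+|n_Q|-m\cdot n+3\eta.$$
Integrate over $\Gamma$. Using (1), (2), (12) and $|m_d|\le1$ for $d\in H$, we find
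$$\Delta(C)\le\Pi+4\eta P+\sum_{d\notin H}m_d(B_d^+-B_d^-).\tag{14}$$

*Step 3: the last sum.* Let $d\notin H$. As $m\in W$, we have $|m_d|\le\zeta:=|m|/R$, and $\zeta=o(1)$ by (4). Let $\phi$ be the density of $x_d$ for a uniform point of $C$. It is log-concave and continuous on its support, and $B_d^\pm=2V\phi(\pm1)$.

Choose $s$ with $L(s)=m_d$, and let $\phi_s(t)$ be the probability density on $[-1,1]$ proportional to $e^{st}$. We claim that $\phi(\pm1)\le\phi_s(\pm1)$. The set $\{\phi>\phi_s\}$ is an interval. If it contained an endpoint, then $\phi-\phi_s$ would change sign at most once. Equality of masses and means would force $\phi=\phi_s$, a contradiction.

Thus $b^\pm=2V\phi_s(\pm1)-B_d^\pm$ are nonnegative. Direct calculation gives $\phi_s(1)-\phi_s(-1)=s$ and $\phi_s(1)+\phi_s(-1)=1+sm_d$. By (1), $b^++b^-=I_d+2Vsm_d$. For small $\zeta$ we have $0\le sm_d\le4m_d^2$, and so
$$m_d(B_d^+-B_d^-)\le2Vsm_d+\zeta(b^++b^-)\le16Vm_d^2+\zeta I_d.$$
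Again by (1), $\sum_{d\notin H}I_d=T-\sum_{d\in H}I_d\le T+\Pi$. The sum in (14) is therefore at most $16V|m|^2+\zeta(2\lambda+\Pi)=o(1)$.

We conclude that $\Delta(C)\le2\sqrt2+4\eta(7+2\lambda)+o(1)$. Choose $J$ large, and then $V_1$ small. □

Thin slabs around the hyperplane $x_1=x_2$ show that the constant $2\sqrt2$ is optimal.

### 3.3 Vulnerability to Linear Probing

**Theorem 3.** *There are numbers $0\le\epsilon_K\le2$, with $\epsilon_K\to0$ as $K\to\infty$, such that for all $D,K\ge2$,*
$$1+\frac{\sqrt2\,(K-1)}D\ \le\ \mathcal V(D,K)\ \le\ 1+\frac{(\sqrt2+\epsilon_K)(K-1)}D.$$

*Proof.* By (a), $\mathbb E Z=\sum_kA(\overline{\mathcal X_k})/(2D)$.

For the lower bound, take $s_1<\dots<s_{K-1}$ close to $0$. The linear classifier with scores $k(x_1-x_2)-\sum_{j<k}s_j$ has the walls $x_1-x_2=s_j$. Each wall bounds two regions, and its area tends to $\sqrt2$ as $s_j\to0$. Thus $\mathbb E Z\to1+\sqrt2(K-1)/D$.

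For the upper bound, we first reduce to cells. Shrink each nonempty $\overline{\mathcal X_k}$ by a factor $t<1$ about a relative interior point. The resulting compact convex sets are pairwise disjoint. Separating each pair strictly by a hyperplane places them in cells $C_k$ with disjoint interiors, each having $M\le K-1$. Surface area is monotone on convex sets, and we may let $t\to1$. It therefore suffices to bound
$$\frac1{2D}\sum_kA(C_k)=\bar V+\frac1{2D}\sum_k\Delta(C_k),\qquad\bar V=\sum_k\mu(C_k)\le1.\tag{15}$$

Put $c=2+\sqrt2$. If $D\le c$, then $Z\le K\le1+c(K-1)/D$. If $D>c$, Theorem 1 bounds (15) by
$$\bar V+c(K-\bar V)/D\le1+c(K-1)/D.$$
So the least admissible $\epsilon_K$ lies in $[0,2]$.

Now fix $\lambda\ge1$ and $\gamma>0$, and let $K\ge\lambda/V_1$. At most $K/\lambda$ cells have volume greater than $\lambda/K$, and each has excess at most $7$. All other cells satisfy the hypotheses of Theorem 2. Hence, in every dimension,
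$$\sum_k\Delta(C_k)\le\big(2\sqrt2+\gamma+7/\lambda\big)K.$$
By (15), $\limsup_K\epsilon_K\le(\gamma+7/\lambda)/2$. Since $\gamma$ and $\lambda$ are arbitrary, $\epsilon_K\to0$. □

In geometric terms, the supremum of the total surface area of $K$ disjoint convex sets in the unit cube is $2D+(2\sqrt2+o(1))K$, uniformly in $D\ge2$.

## 4 Conclusions

We found the worst-case vulnerability of convex classifiers to linear probing, with the optimal leading constant and an error that does not depend on the number of features. Parallel diagonal walls are asymptotically extremal, even when curved boundaries and abstention are allowed. Our proof gives only slow convergence of $\epsilon_K$. We have not shown that $\epsilon_K$ can be taken to be zero, although the lower bound is exact for $D=2$ by [6]. That question, and the extension to other convex feature spaces, are left for future work.

## References

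1. Akopyan, A., Glazyrin, A.: On the total perimeter of pairwise disjoint convex bodies. Studia Sci. Math. Hungar. 61(3) (2024)
2. Ball, K.: Cube slicing in $\mathbb R^n$. Proc. Amer. Math. Soc. 97(3), 465–473 (1986)
3. Diakonikolas, I., Kane, D.M., Stewart, A.: Learning geometric concepts with nasty noise. In: Proc. 50th STOC (2018)
4. Eskenazis, A., Giannopoulos, A., Tziotziou, N.: Functional perimeter and the dimensional Brunn–Minkowski inequality for log-concave measures. arXiv:2605.02747 (2026)
5. Federer, H.: Geometric Measure Theory. Springer (1969)
6. Glazyrin, A., Morić, F.: Upper bounds for the perimeter of plane convex bodies. Acta Math. Hungar. 142(2), 366–383 (2014)
7. Haagerup, U.: The best constants in the Khintchine inequality. Studia Math. 70, 231–283 (1981)
8. König, H., Kwapień, S.: Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors. Positivity 5, 115–152 (2001)
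9. Lowd, D., Meek, C.: Adversarial learning. In: Proc. 11th SIGKDD, pp. 641–647 (2005)
10. Nazarov, F.: On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: Lecture Notes in Math. 1807, pp. 169–187. Springer (2003)
11. Nelson, B., et al.: Near-optimal evasion of convex-inducing classifiers. In: Proc. 13th AISTATS (2010)
12. Pinchasi, R.: On the perimeter of $k$ pairwise disjoint convex bodies contained in a convex set in the plane. Combinatorica 37(1), 99–125 (2017)
13. Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In: Lecture Notes in Math. 1206, pp. 167–241. Springer (1986)
14. Rudelson, M., Vershynin, R.: Small ball probabilities for linear images of high-dimensional distributions. Int. Math. Res. Not. 2015(19), 9594–9617 (2015)
15. Santaló, L.: Integral Geometry and Geometric Probability. Cambridge Univ. Press (2004)
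16. Servedio, R.A.: Every linear threshold function has a low-weight approximator. Comput. Complexity 16, 180–209 (2007)
17. Steinhagen, P.: Über die größte Kugel in einer konvexen Punktmenge. Abh. Math. Sem. Univ. Hamburg 1, 15–26 (1922)
18. Xiao, H., Stibor, T., Eckert, C.: Evasion attack of multi-class linear classifiers. In: Proc. PAKDD (2012)
19. Zhou, Y.: The optimal constant for minimum weight feedback arc sets in oriented graphs. arXiv:2607.20996 (2026)
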